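\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\Leak}{\mathcal{L}_1}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{Uncomputability of Maximal One-Shot Leakage and Zero-Error Capacity for Finite-State Channels\\ with Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies non-stochastic information leakage under continual observation. Data are released through a finite-state uncertain channel with a known initial state, and an adversary must guess an attribute of the data correctly in one shot. The leakage rate, maximized over the attribute and the prior range of the data, is the zero-error capacity of the channel without feedback. We prove that it is uncomputable when the number of states is unrestricted. No algorithm approximates it within any constant factor, even for binary-input channels on which a brute-force adversary always recovers the entire input in two guesses. For unrestricted alphabets and any integer $\Gamma\geq2$, no algorithm distinguishes a capacity of at least $\Gamma$ from one of at most $1/\Gamma$. It is also undecidable whether a fixed scalar linear plant can be tracked with bounded error over such a channel. The main tool is a rigidity theorem for nonlinear codes over large alphabets: if two codes have the same pairwise joint types modulo a large prime, then, after a small loss of normalized rate, their non-constant coordinates agree up to a permutation. This links zero-error coding to the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
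\end{abstract}

\section{Introduction}

Private data are often released as a stream, by a mechanism that remembers part of its past. A curator who operates such a mechanism needs to know how fast information escapes from it. An operational measure of leakage~\cite{issa} says which quantity should be bounded. To certify a mechanism, one must also be able to evaluate that quantity, at least roughly.

Ding and Farokhi~\cite{ding} developed operational measures that require no probability distribution. They considered a brute-force adversary, who tries every candidate, and a one-shot adversary, whose first guess must always be right. They showed that the worst-case leakage to the second adversary is the maximin information of Nair~\cite{nair}. Maximizing it over the prior range of the data gives Shannon's zero-error capacity~\cite{shannon,nair}, also for channels with memory~\cite{saberi}. The same capacity governs state estimation with bounded error over a noisy link~\cite{matveev,nair,saberi}. At the end of~\cite{ding}, it is asked how leakage evolves under continual observation and whether it admits a recursive description. The question is posed there for brute-force guessing. Here we consider it for one-shot guessing, where it amounts to asking whether the zero-error capacity of a finite-state channel can be calculated.

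Several capacities are known to be uncomputable. Elkouss and P\'erez-Garc\'ia~\cite{elkouss} proved this for the ordinary capacity of finite-state channels with a known initial state. Their reduction uses the numerical acceptance probabilities of a probabilistic automaton. The results in~\cite{bsp,bd} concern channels specified by computable real numbers, for which one cannot test whether a transition probability is zero. Neither source of hardness is available in the non-stochastic setting, where a channel is a finite table of possible transitions. For memoryless channels, Alon and Lubetzky~\cite{alon} showed that no fixed number of block lengths suffices to approximate the zero-error capacity, which does not exclude an algorithm. To the best of our knowledge, uncomputability of the zero-error capacity has not previously been proved for finite-state channels given by such tables.

The difficulty is that a channel constrains a code only through pairs of codewords, which it compares using finite memory. Moreover, a code can discard all but an exponentially small fraction of its words while losing little rate. Any structure that the channel enforces must survive such deletions.

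\textbf{Contributions}: Throughout, the initial state is known, there is no feedback, and the number of states is part of the input to the algorithm.

1) We prove that no algorithm approximates the maximal one-shot leakage rate, i.e., the zero-error capacity, within any constant factor. This holds with two input symbols and twelve output symbols, and for channels whose outputs never leave more than two candidates for the input sequence. It also rules out every computable hierarchy of upper bounds that converges to within a constant factor of the capacity.

2) We prove a rigidity theorem for arbitrary codes over large alphabets. Agreement of pairwise joint types modulo a prime, which a finite automaton can check, forces the non-constant coordinates of a large subcode to agree up to a permutation. We use this theorem to encode subgroup tests into channels. The undecidability of these tests is due to Bowen, Chapman, Lubotzky, and Vidick~\cite{bclv,bcv}, building on~\cite{mip}. That result and an inequality of Talagrand~\cite{talagrand} are the two external results on which the proofs rest.

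3) We show that it is undecidable whether the plant $Z_{t+1}=2Z_t+W_t$, with bounded disturbances, can be tracked with bounded error over a given finite-state channel.

\textbf{Organization}: Section~\ref{sec:uv} recalls uncertain variables and channels. Section~\ref{sec:main} states the main result. Section~\ref{sec:rigid} presents the rigidity theorem. Sections~\ref{sec:tests} and~\ref{sec:channel} turn subgroup tests into codes and codes into channels. Section~\ref{sec:est} treats state estimation, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Uncertain Variables and Channels}\label{sec:uv}

We use the framework of~\cite{nair}. An uncertain variable (uv) $X$ is a map on a set $\Omega$ that carries no probability measure. Its \emph{range} is $\range{X}:=\{X(\omega):\omega\in\Omega\}$, and its \emph{conditional range} given $Y(\omega)=y$ is $\range{X|y}:=\{X(\omega):Y(\omega)=y\}$. Two uvs are \emph{unrelated} if their joint range is the product of their ranges. For uvs with finite ranges, join two points of $\range{X}$ whenever some $\range{X|y}$ contains both. The connected components form the \emph{overlap partition} $\range{X|Y}_\star$, and the \emph{maximin information} is $I_\star(X;Y):=\log|\range{X|Y}_\star|$. Logarithms are in base $2$. We write $X_{1:k}:=(X_1,\dots,X_k)$ and $[Q]:=\{1,\dots,Q\}$.

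\begin{definition}[Finite-State Uncertain Channel]\label{def:channel}
A channel consists of finite sets $\X,\mathbb{Y},\mathbb{S},\mathbb{V}$ of inputs, outputs, states, and noise values, a fixed initial state $S_1\in\mathbb{S}$, and maps $\mathsf{f},\mathsf{g}$ such that
\begin{align*}
S_{t+1}=\mathsf{f}(S_t,X_t,V_t),\qquad Y_t=\mathsf{g}(S_t,X_t,V_t).
\end{align*}
The noise $V_{1:k}$ has range $\mathbb{V}^k$ and is unrelated to the data $X_{1:k}$.
\end{definition}

The word ``channel'' has this meaning from now on. An algorithm receives a channel as its initial state and the tables of $\mathsf{f}$ and $\mathsf{g}$. Two distinct inputs in $\X^k$ are \emph{confusable} if they can produce the same output sequence. A \emph{zero-error code} is a subset of $\X^k$ without confusable pairs. Its largest possible size is denoted by $M_k$, with $M_0:=1$.

\section{Information Leakage in One-Shot Guessing}\label{sec:main}

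An attribute $U$ is a function of the data. The one-shot adversary succeeds if every output leaves only one possible value of $U$. Among such attributes, the largest value of $\log|\range{U}|$ is the maximin information~\cite[Sec.~V]{ding}. The prior knowledge of the adversary is the range of the data. A curator who does not know this range must consider the worst one.

\begin{definition}[Maximal One-Shot Leakage]
The maximal one-shot leakage over $k$ steps and its rate are
\begin{align*}
\Leak(k)&:=\max_{\range{X_{1:k}}\subseteq\X^k} I_\star(X_{1:k};Y_{1:k}),\\
C_0&:=\limsup_{k\to\infty}\Leak(k)/k.
\end{align*}
\end{definition}

The following known identity~\cite{nair,saberi} shows that $C_0$ is the zero-error capacity.

\begin{proposition}[Leakage and Codes]\label{prop:codes}
$\Leak(k)=\log M_k$.
\end{proposition}
\begin{IEEEproof}
One representative from each member of an overlap partition gives a zero-error code. Conversely, if $\range{X_{1:k}}$ is a zero-error code, its overlap partition consists of singletons.
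\end{IEEEproof}

Each $\Leak(k)$ can be found by exhaustive search. Our main result shows that its growth rate cannot be estimated. Turing machines are always run on the empty input.

\begin{theorem}[Uncomputability of Leakage]\label{thm:main}
There is an algorithm that takes a Turing machine $\mathsf{M}$ and positive integers $\gamma,m$, and returns a positive integer $D$, independent of $m$, and a channel with known initial state, $|\X|=2^m$, and $|\mathbb{Y}|=3\cdot4^m$, such that the following holds:
\begin{itemize}
\item[a)] If $\mathsf{M}$ halts, there are $k_0\geq1$ and $\C_0\subseteq\X^{k_0}$ with $|\C_0|\geq2^{mk_0/D}$ such that the set $\C_0^j$ of concatenations is a zero-error code for every $j$. Moreover, $\liminf_{k}\Leak(k)/k\geq m/D$.
\item[b)] If $\mathsf{M}$ does not halt, $\Leak(k)/k\leq m/(\gamma D)$ for all $k\geq1$.
\item[c)] In both cases, every output sequence is compatible with at most two input sequences.
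\end{itemize}
\end{theorem}

The proof is completed in Section~\ref{sec:channel}. Parts a) and b) give the same gap if the capacity is defined by a supremum or a lower limit over $k$.

\begin{corollary}\label{cor:main}
Fix an integer $\Gamma\geq2$. For channels as in Definition~\ref{def:channel}, no algorithm performs any of the following tasks:
\begin{itemize}
\item[a)] Given a binary-input channel, return a rational number in $[C_0/\Gamma,\Gamma C_0]$.
\item[b)] Given a binary-input channel and a rational $\epsilon>0$, approximate $C_0$ within $\epsilon$.
\item[c)] Given a binary-input channel, enumerate rational upper bounds on $C_0$ whose infimum is at most $\Gamma C_0$.
\item[d)] Given a channel with $C_0\geq\Gamma$ or $C_0\leq1/\Gamma$, decide which is the case.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Take $m=1$ and $\gamma=2\Gamma^2$. In a), the answer is at least $1/(\Gamma D)$ if and only if $\mathsf{M}$ halts. In b), $\epsilon=1/(5D)$ separates the two cases. In c), a bound below $1/D$ appears if and only if $\mathsf{M}$ does not halt, so the non-halting machines would be enumerable. For d), take $\gamma=\Gamma^2$ and $m=\Gamma D$.
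\end{IEEEproof}

\begin{remark}[Brute-Force and One-Shot Guessing]
By Theorem~\ref{thm:main}c), an adversary with two guesses learns all $mk$ bits of the data, whether or not $\mathsf{M}$ halts. For these channels, the uncomputability arises entirely from withdrawing the second guess.
\end{remark}

\section{Rigidity of Joint Types}\label{sec:rigid}

Let $\A$ be an alphabet of size $q$. The \emph{joint type} of $x,x'\in\A^n$ is the array of counts
\begin{align*}
\type(x,x'):=\big(|\{i:x_i=a,\ x'_i=a'\}|\big)_{a,a'\in\A}.
\end{align*}
For a map $u:\C\to\A^n$, we call the coordinate functions $u_i:\C\to\A$ its \emph{columns}. Permuting the columns preserves all joint types. The next theorem is an approximate converse that needs only the residues of the counts.

\begin{theorem}[Rigidity]\label{thm:rigid}
For each prime $\ell$, there is an integer $q_0(\ell)$, computable from $\ell$, with the following property. Let $q\geq q_0(\ell)$, let $\C$ be a finite non-empty set, and let $u,v:\C\to\A^n$ satisfy
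\begin{align}\label{eq:types}
\type(u(c),u(c'))\equiv\type(v(c),v(c'))\pmod{\ell}
\end{align}
for all $c,c'\in\C$, including $c=c'$. Then there is $\C'\subseteq\C$ with $|\C'|\geq q^{-3n/\ell}|\C|$ such that the restrictions of $u$ and $v$ to $\C'$ have the same non-constant columns, counted with multiplicity.
\end{theorem}

It is essential below that $q_0$ does not depend on $n$. The theorem resembles the extension theorem of MacWilliams~\cite{macwilliams}, which assumes linear codes and exact weights. It is also related to the structure of set families whose intersections have sizes divisible by $\ell$~\cite{gst}. The use of isotropic subspaces comes from Berlekamp's theorem on even intersections~\cite{berlekamp}.

\begin{example}[Repetition]
Suppose that $\ell$ divides $n$ and $\C=\A^{n/\ell}$. Let $u$ repeat each symbol $\ell$ times, and let $v$ be constant. Both sides of~\eqref{eq:types} vanish modulo $\ell$, but $\C'$ must be a singleton. Thus the exponent $3n/\ell$ is optimal up to the factor $3$.
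\end{example}

The proof repeatedly merges columns, so we need a hypothesis that is preserved by merging.

\begin{definition}[Isotropic Table]
A table consists of a finite non-empty set $\C$ of rows, columns $z_i:\C\to\A$ indexed by a finite set $I$, and weights $e_i\in\mathbb{F}_\ell\setminus\{0\}$. Let $\chi_{c,a}\in\mathbb{F}_\ell^I$ be the indicator vector of $\{i:z_i(c)=a\}$, and put
\begin{align*}
\mathcal{H}:=\operatorname{span}\{\chi_{c,a}-\chi_{c',a}:c,c'\in\C,\ a\in\A\}.
\end{align*}
The table is \emph{isotropic} if $\langle h,h'\rangle:=\sum_i e_ih_ih'_i$ is zero for all $h,h'\in\mathcal{H}$.
\end{definition}

\begin{proposition}[Finding Equal Columns]\label{prop:twins}
Let $1/\epsilon\geq4$ be an integer. There is an integer $q_1(\epsilon)$, computable from $\epsilon$, such that the following holds for $q\geq q_1(\epsilon)$. Every isotropic table with $N$ columns has a set of at least $q^{-5\epsilon N}|\C|$ rows on which each column is constant or equal to another column.
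\end{proposition}

The proof of Proposition~\ref{prop:twins} is in Appendix~\ref{app:twins}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Put $\epsilon=1/(20\ell)$ and $q_0(\ell)=q_1(\epsilon)$. Form a table from the columns of $u$, with weight $1$, and those of $v$, with weight $-1$. By~\eqref{eq:types}, all products $\langle\chi_{c,a},\chi_{c',a'}\rangle$ vanish, so the table is isotropic.

Restrict the rows using Proposition~\ref{prop:twins}. Delete the constant columns. Replace each class of equal columns by one column carrying the sum of their weights, and delete it if that sum is zero. These operations do not change the products between vectors $\chi_{c,a}-\chi_{c',a}$ of the remaining rows. The new table is therefore isotropic, and it has at most half as many columns. Repeat until no column is left. The fraction of rows retained is at least
\begin{align*}
q^{-5\epsilon(2n+n+n/2+\cdots)}=q^{-n/\ell}.
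\end{align*}

On the retained rows, consider a class of equal non-constant columns of the original table. It is a union of groups that were deleted with total weight zero. Hence its numbers of columns from $u$ and from $v$ are congruent modulo $\ell$. If they are unequal, the class has at least $\ell$ members, so there are at most $2n/\ell$ such classes. Make all of these constant by keeping their most frequent joint value. This retains a fraction of at least $q^{-2n/\ell}$ of the rows. Every class that is still non-constant is a union of classes with equally many columns from $u$ and $v$.
\end{IEEEproof}

\section{Subgroup Tests to Codes}\label{sec:tests}

Consider the free group on a finite set $\Lambda$, with identity $1$. Write $\Lambda^{\pm}$ for the generators and their inverses, and $B_j$ for the set of elements of word length at most $j$. A \emph{finite action} assigns to each generator a permutation of a finite non-empty set $P$. We write $pg$ for the image of $p\in P$ under $g$, so that $p(gg')=(pg)g'$.

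A \emph{test} $(\Lambda,K,\mathcal{D})$ consists of a finite set $K$ of group elements and a family $\mathcal{D}$ of subsets of $K$. A point $p$ of an action \emph{passes} if $\{w\in K:pw=p\}\in\mathcal{D}$.

\begin{theorem}[Subgroup Tests~\cite{bclv,bcv}]\label{thm:al}
There is an algorithm that takes a Turing machine $\mathsf{M}$ and returns a test and a rational $\lambda>0$ such that the following holds. If $\mathsf{M}$ halts, there is a finite action in which every point passes. Otherwise, in every finite action, a fraction of at least $\lambda$ of the points fails.
\end{theorem}

This is the reduction from machines to tailored games in~\cite{bcv}, followed by the reduction from tailored games to subgroup tests in~\cite[Main Theorem~II]{bclv}. A test there draws one of finitely many challenges of the above form at random. Requiring all challenges of positive probability at once gives our formulation, since it preserves perfect actions and can only increase the probability of failure.

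Fix the test and $\lambda$ produced from $\mathsf{M}$, and a rational $\delta\in(0,1)$. Choose $L\geq1$ with $K\subseteq B_L$, and put $\zeta:=\lambda/(3|B_L|)$. Choose an integer $\nu\geq1$ with $(1+\zeta)^\nu\geq1/\delta$, and put
\begin{align*}
r:=\nu(L+1),\qquad b:=|B_r|.
\end{align*}
Finally, choose a prime $\ell\geq6|\Lambda|b/\delta$ and any integer
\begin{align}\label{eq:Q}
Q\geq\max\{q_0(\ell),\ 2^{|K|/\delta},\ (2|K|+1)^2\}.
\end{align}
All these choices are effective, and $b$ does not depend on $Q$.

A letter will describe the labels seen around one point of an action. The \emph{pattern} of a map $a:B_r\to[Q]$ is the set $\{w\in K:a(w)=a(1)\}$. Let $\Sigma$ be the set of maps $a$ whose pattern belongs to $\mathcal{D}$ and which satisfy
\begin{align}\label{eq:congruence}
a(wg)=a(g)
\end{align}
for all $w$ in their pattern and all $g\in B_{r-L}$. For $s\in\Lambda^\pm\cup\{1\}$, define
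\begin{align*}
\pi_s(a):=(a(sg))_{g\in B_{r-1}},
\end{align*}
and apply $\pi_s$ to words letter by letter.

\begin{definition}[Balanced Code]
A set $\C\subseteq\Sigma^n$ is \emph{balanced} if, for all $c,c'\in\C$ and $s\in\Lambda^\pm$,
\begin{align*}
\type(\pi_s(c),\pi_s(c'))\equiv\type(\pi_1(c),\pi_1(c'))\pmod{\ell}.
\end{align*}
\end{definition}

A set with at least two words is balanced if and only if all its two-element subsets are. The next two propositions show that the size of balanced codes detects halting.

\begin{proposition}[Large Codes]\label{prop:large}
If $\mathsf{M}$ halts, there is a balanced code $\C\subseteq\Sigma^n$ with $|\C|\geq Q^{n/2}$ for some $n\geq1$.
\end{proposition}
\begin{IEEEproof}
Take an action on $P=[n]$ in which every point passes. Consider the labellings $\xi:P\to[Q]$ such that $\xi(pw)\neq\xi(p)$ whenever $w\in K$ and $pw\neq p$. They are the proper colourings of a graph of maximum degree at most $2|K|$. There are at least $(Q-2|K|)^n\geq Q^{n/2}$ of them.

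Associate with $\xi$ the word $c$ with letters $c_p(g):=\xi(pg)$. This word determines $\xi$. The pattern of $c_p$ is $\{w\in K:pw=p\}\in\mathcal{D}$, and~\eqref{eq:congruence} follows from $pw=p$. Thus $c\in\Sigma^n$. Finally, $\pi_s(c_p)=\pi_1(c_{ps})$, and the permutation $p\mapsto ps$ does not depend on $\xi$. The required joint types are therefore equal.
\end{IEEEproof}

\begin{proposition}[Small Codes]\label{prop:small}
If $\mathsf{M}$ does not halt, then, for every $n$, every balanced code $\C\subseteq\Sigma^n$ has $|\C|\leq Q^{3\delta n}$.
\end{proposition}

The proof is in Appendix~\ref{app:small}. It uses Theorem~\ref{thm:rigid} to recover, from any larger code, a finite action in which too many points pass.

\section{Codes to Channels}\label{sec:channel}

A graph can be realized as a confusability graph by a channel that reveals an edge containing its input, an idea that goes back to~\cite{shannon}. We need a sequential version. We identify a pair of strings of equal length with a string over $\X\times\X$.

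\begin{proposition}[Channel with a Decoy]\label{prop:decoy}
Let $\mathcal{R}$ be a symmetric set of pairs of non-empty strings, recognized by a deterministic finite automaton over $\X\times\X$. One can construct a channel with output alphabet $\X^2\times\{0,1,2\}$ such that distinct $x,x'\in\X^k$ are confusable if and only if no prefix of $(x,x')$ is in $\mathcal{R}$. Every output sequence is compatible with at most two inputs.
\end{proposition}
\begin{IEEEproof}
At the first step, the noise selects a side $\sigma\in\{1,2\}$, which is stored. At each step, it selects a decoy $d_t\in\X$ and a bit $o_t$. The channel forms the pair $(x_t,d_t)$ if $\sigma=1$ and $(d_t,x_t)$ if $\sigma=2$, and feeds it to the automaton. If the automaton accepts or $o_t=1$, the channel outputs the pair with the flag $\sigma$ and enters an absorbing state. Otherwise, it outputs the pair with the flag $0$. In the absorbing state, it outputs $(x_t,x_t,0)$.

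An output sequence thus has two tracks, and track $\sigma$ is the input. If a non-zero flag appears, the input is determined. Hence a common output of distinct $x,x'$ must have tracks $(x,x')$ or $(x',x)$ and only zero flags. By symmetry, this requires that no prefix of $(x,x')$ is in $\mathcal{R}$. Conversely, under that condition, the output with tracks $(x,x')$ and zero flags arises from $x$ with $\sigma=1$ and from $x'$ with $\sigma=2$.
\end{IEEEproof}

We now apply this construction so that only the first block in which two inputs differ is tested. This prevents any gain from coding across blocks.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Use Section~\ref{sec:tests} with $\delta=1/(12\gamma)$, and put $D:=4(b+1)$. Take $Q=2^{m\kappa}$, where the positive integer $\kappa$ is large enough for~\eqref{eq:Q}. Let $\X=\{0,1\}^m$ and $\tau:=(b+1)\kappa$. Then
\begin{align}\label{eq:rate}
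\frac{\log Q}{\tau}=\frac{4m}{D}.
\end{align}
Since $|\X|^\tau=Q^{b+1}>|\Sigma|$, we can identify the letters of $\Sigma$ and an extra marker $\#$ with distinct strings in $\X^\tau$. A \emph{block} is a word over $\Sigma$, possibly empty, followed by $\#$.

Let $\mathcal{R}$ consist of the pairs
\begin{align*}
(x\,c\,\#,\ x\,c'\,\#),
\end{align*}
where $x$ is a possibly empty concatenation of blocks, $c\neq c'$ are words over $\Sigma$ of equal length, and $\{c,c'\}$ is balanced. This set is symmetric. A finite automaton recognizes it as follows. It reads $\tau$ symbols at a time and rejects permanently unless it sees two letters or two markers. Within a block, it records whether the two words have differed. It also maintains, modulo $\ell$, the finitely many counts that define balance. At a marker, it restarts if the words were equal. Otherwise, it accepts if the counts agree, and it rejects all longer strings.

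Take the channel of Proposition~\ref{prop:decoy}. This proves c).

Proof of a): Let $\C\subseteq\Sigma^n$ be the code of Proposition~\ref{prop:large}, and put $\C_0:=\{c\#:c\in\C\}$. Its length is $k_0=(n+1)\tau\leq2n\tau$. By~\eqref{eq:rate},
\begin{align*}
\log|\C_0|\geq\frac{n}{2}\log Q=\frac{2n\tau m}{D}\geq\frac{mk_0}{D}.
\end{align*}
Two distinct words of $\C_0^j$ have a prefix in $\mathcal{R}$, ending with their first differing blocks. Hence $\C_0^j$ is a zero-error code. Appending a fixed string preserves this property, so $M_k\geq|\C_0|^{\lfloor k/k_0\rfloor}$.

Proof of b): We show by induction that $M_k\leq Q^{3\delta k/\tau}$. The bound is clear for a code with one word. In a zero-error code with at least two words, every pair of distinct words has a prefix in $\mathcal{R}$. Therefore every word begins with a block, and these first blocks have a common length $(n+1)\tau$. Any two distinct first blocks, without their markers, form a balanced set. By Proposition~\ref{prop:small}, there are at most $Q^{3\delta n}$ first blocks. The words that share a first block still form a zero-error code when that block is removed, by the definition of $\mathcal{R}$. Thus the code has size at most
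\begin{align*}
Q^{3\delta n}M_{k-(n+1)\tau}\leq Q^{3\delta k/\tau}.
\end{align*}
Proposition~\ref{prop:codes} and~\eqref{eq:rate} give $\Leak(k)/k\leq12\delta m/D=m/(\gamma D)$.
\end{IEEEproof}

\begin{remark}[Relationship with Stochastic Channels]
Make the noise independent and uniform. The zero-error codes from the given initial state do not change. Because of the bit $o_t$, each step leads to the absorbing state with probability at least $1/2$, whatever the input. The channel is therefore indecomposable in the sense of~\cite[Sec.~4.6]{gallager}, and its ordinary capacity is $m$. Hence Corollary~\ref{cor:main} also holds for the zero-error capacity, from a known initial state, of indecomposable channels with rational transition probabilities.
\end{remark}

\section{State Estimation}\label{sec:est}

Consider the real scalar plant
\begin{align}\label{eq:plant}
Z_{t+1}=2Z_t+W_t,\qquad |Z_1|\leq1,\quad |W_t|\leq1.
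\end{align}
An encoder chooses $X_t$ as a function of $Z_{1:t}$, and an estimator chooses $\hat Z_t$ as a function of $Y_{1:t}$. The plant \emph{can be tracked} if some encoder and estimator keep $|Z_t-\hat Z_t|$ bounded, uniformly over time, the initial condition, the disturbances, and the channel noise. Criteria for tracking in terms of zero-error capacity are given in~\cite{matveev,nair,saberi}. The standard arguments behind them give the following result.

\begin{corollary}
It is undecidable whether~\eqref{eq:plant} can be tracked over a given finite-state channel with known initial state and no feedback.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\gamma=4$ and $m=2D$.

If $\mathsf{M}$ halts, each period of $k_0$ steps conveys one of $4^{k_0}$ messages, decoded without error at the end of the period. Suppose that, at the start of a period, both sides know an interval of length $\Delta:=2^{k_0+2}$ containing the plant state. This holds initially. The encoder divides the interval into $4^{k_0}$ equal parts and sends the index of the right one. At the start of the next period, the state lies in a known interval of length at most $2^{-k_0}\Delta+2(2^{k_0}-1)\leq\Delta$. The plant can thus be tracked.

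Conversely, suppose that the error never exceeds $E>0$. Take zero disturbances and initial conditions spaced more than $2^{2-k}E$ apart. The resulting states at time $k$ are more than $2E$ apart, so no two of them can give the same output sequence. Hence $M_k$ is at least a positive constant times $2^k$. If $\mathsf{M}$ does not halt, this contradicts $M_k\leq2^{k/2}$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conc}

For finite-state channels with a known initial state and no feedback, the maximal one-shot leakage rate cannot be approximated within any constant factor. In particular, no effective recursion with computable, vanishing error bounds gives this rate in general, and every algorithmic method of bounding it from above is arbitrarily loose on some channel.

The number of states in the reduction grows with the machine, and we have not determined the capacity of any particular small channel. The known initial state is also used in the proof: if our channel could start with its automaton in the rejecting state, all inputs would be confusable. The results therefore do not cover an arbitrary unknown initial state or memoryless channels. It would be interesting to know whether Theorem~\ref{thm:rigid} has a counterpart that applies to those models.

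\appendices

\section{A Threshold Property of Increasing Families}\label{app:threshold}

A \emph{$p$-random} subset of a finite set contains each element independently with probability $p$. A family $\F$ of subsets is \emph{increasing} if it is closed under taking supersets. Let $\mu_p(\F)$ be the probability that a $p$-random set $T$ lies in $\F$. The \emph{influence} of an element $j$ is the probability that $T\cup\{j\}\in\F$ and $T\setminus\{j\}\notin\F$. The intersection of $t$ independent $p$-random sets is $p^t$-random, so increasing families satisfy
\begin{align}\label{eq:power}
\mu_{p^t}(\F)\leq\mu_p(\F)^t,\qquad t=1,2,\dots
\end{align}

We use the following form of Talagrand's inequality~\cite{talagrand}. There is an absolute constant $c_{\mathrm{T}}>0$ such that, if $\F$ is increasing, $0<p<1$, and all influences at $p$ are at most $\theta\in(0,1/2]$, then
\begin{align}\label{eq:talagrand}
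\frac{d\mu_p(\F)}{dp}\geq c_{\mathrm{T}}\,\mu_p(\F)\big(1-\mu_p(\F)\big)\log\frac1\theta.
\end{align}
We fix a rational $c_{\mathrm{T}}$ once and for all. Consequences of the following kind are familiar from the study of intersecting families~\cite{dinur}.

\begin{proposition}\label{prop:boost}
For rational $\epsilon,\eta\in(0,1/4]$, there is a computable integer $\beta=\beta(\epsilon,\eta)$ with the following property. If $\F$ is increasing and $\mu_\epsilon(\F)\geq\eta$, there is a set $J$ with $|J|\leq\beta$ such that $\F^J:=\{T:T\cup J\in\F\}$ satisfies $\mu_{2\epsilon}(\F^J)\geq1-\eta$.
\end{proposition}
\begin{IEEEproof}
Choose a rational $\theta\in(0,1/2]$ with $c_{\mathrm{T}}\eta^2\log(1/\theta)>1/\epsilon$, and put $\beta:=\lceil2/\theta\rceil$. Start with $J=\emptyset$ and $p=\epsilon$. If some element has influence at least $\theta$ on $\F^J$, add it to $J$. This increases $\mu_p(\F^J)$ by at least $(1-p)\theta\geq\theta/2$. Otherwise, increase $p$ continuously until such an element appears. Stop when $p=2\epsilon$.

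The quantity $\mu_p(\F^J)$ never decreases, so at most $\beta$ elements are added. If its final value were below $1-\eta$, it would remain in $[\eta,1-\eta]$ throughout. By~\eqref{eq:talagrand}, its derivative would then exceed $1/\epsilon$ while $p$ increases. Its total increase would exceed $1$, which is impossible.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:twins}}\label{app:twins}

\begin{IEEEproof}
Put $\eta:=\epsilon^{1/\epsilon}$, let $\beta=\beta(\epsilon,\eta)$, and define
\begin{align*}
q_1(\epsilon):=\big(4(2\beta+1)/\epsilon\big)^{1/\epsilon}.
\end{align*}
For $T\subseteq I$, let $\mathcal{H}_T$ be the space of vectors in $\mathcal{H}$ supported in $T$. For each column $i$, define the increasing family
\begin{align*}
\F_i:=\{T\subseteq I\setminus\{i\}: h_i\neq0\text{ for some }h\in\mathcal{H}_{T\cup\{i\}}\}.
\end{align*}
Let $I_0:=\{i:\mu_\epsilon(\F_i)<\eta\}$ and $I_1:=I\setminus I_0$. We show that the columns in $I_0$ take few joint values, and that most columns in $I_1$ have a short list of possible partners.

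\emph{Step 1: The columns in $I_0$.} We claim that these columns take at most $(4q^\epsilon/\epsilon)^N$ joint values. The argument hides a set inside its union with a random set, a device from work on sunflowers~\cite{alwz,rao}.

Let $t$ be the least positive integer such that $p:=\epsilon^t\leq q^{-\epsilon}$. Then $p\geq\epsilon q^{-\epsilon}$. By~\eqref{eq:power},
\begin{align}\label{eq:rare}
\mu_p(\F_i)\leq\eta^t=p^{1/\epsilon}\leq1/q,\qquad i\in I_0.
\end{align}
Let $d(T)$ be the dimension of the projection of $\mathcal{H}_T$ onto the coordinates in $I_0$. This projection is supported on those $i\in I_0$ for which $T\setminus\{i\}\in\F_i$. For a $p$-random set $R\subseteq I$, \eqref{eq:rare} therefore gives $\mathbb{E}\,d(R)\leq N/q$. Also, for every set $A$, the space $\mathcal{H}_R$ has codimension at most $|A|$ in $\mathcal{H}_{A\cup R}$. Hence
\begin{align}\label{eq:dim}
d(A\cup R)\leq|A|+d(R).
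\end{align}

Choose a random row $c$, independently of $R$, such that $(z_i(c))_{i\in I_0}$ is uniform over its possible values. For $a\in\A$, put $A_a:=\{i\in I:z_i(c)=a\}$. Write $\mathsf{H}$ and $\mathsf{I}$ for Shannon entropy and mutual information. Given $A_a$, the law of $A_a\cup R$ has relative entropy $|A_a|\log(1/p)$ with respect to the law of $R$. Therefore,
\begin{align}\label{eq:info}
\mathsf{I}(A_a;A_a\cup R)\leq\mathbb{E}|A_a|\log(1/p).
\end{align}
Given $A_a\cup R=T$, the indicator vectors of any two possible values of $A_a$ differ by an element of $\mathcal{H}_T$. Their restrictions to $I_0$ thus lie in an affine space of dimension $d(T)$. Such a space projects injectively onto some $d(T)$ coordinates, so it contains at most $2^{d(T)}$ zero-one vectors. With~\eqref{eq:dim}, this gives
\begin{align}\label{eq:cond}
\mathsf{H}(A_a\cap I_0\mid A_a\cup R)\leq\mathbb{E}|A_a|+N/q.
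\end{align}
The sum of the bounds in~\eqref{eq:info} and~\eqref{eq:cond} is an upper bound on $\mathsf{H}(A_a\cap I_0)$. Since $\sum_a|A_a|=N$,
\begin{align*}
\mathsf{H}\big((z_i(c))_{i\in I_0}\big)&\leq\sum_{a\in\A}\mathsf{H}(A_a\cap I_0)\\
&\leq N\big(2+\log(1/p)\big)\leq N\log(4q^\epsilon/\epsilon).
\end{align*}
This proves the claim.

\emph{Step 2: Fixing some columns.} For each $i\in I_1$, Proposition~\ref{prop:boost} applied to $\F_i$ gives a set $J_i\subseteq I\setminus\{i\}$ with $|J_i|\leq\beta$. For $T\subseteq I$, let
\begin{align*}
E(T):=\{i\in I_1:(T\setminus\{i\})\cup J_i\notin\F_i\}.
\end{align*}
For a $2\epsilon$-random $T$, the expectation of $|T|+|E(T)|$ is at most $(2\epsilon+\eta)N\leq3\epsilon N$. Fix a set $T$ that meets this bound. By Step~1, there is a set $\C_1$ of rows on which all columns in $I_0\cup T\cup E(T)$ are constant and
\begin{align*}
|\C_1|\geq(4q^\epsilon/\epsilon)^{-N}q^{-3\epsilon N}|\C|.
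\end{align*}

\emph{Step 3: The remaining columns.} Fix $c^*\in\C_1$, and let $i\notin I_0\cup T\cup E(T)$. There is $h\in\mathcal{H}$ supported in $T\cup J_i\cup\{i\}$ with $h_i\neq0$. For $c\in\C_1$ and $a=z_i(c)$, isotropy gives
\begin{align*}
\langle h,\chi_{c,a}-\chi_{c^*,a}\rangle=0.
\end{align*}
The terms indexed by $T$ vanish, because those columns are constant on $\C_1$. If $z_i(c)\neq z_i(c^*)$, the term indexed by $i$ is non-zero, and hence so is a term indexed by some $j\in J_i$. Then $z_j(c)=a$ or $z_j(c^*)=a$. In all cases, $z_i(c)$ equals one of the at most $2\beta+1$ expressions
\begin{align*}
z_i(c^*),\qquad z_j(c^*)\ \ (j\in J_i),\qquad z_j(c)\ \ (j\in J_i).
\end{align*}

For each row of $\C_1$, record one valid expression for every such $i$. Keep the rows with the most frequent record. On these rows, each column is constant or equal to another column. Their number is at least
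\begin{align*}
\frac{|\C_1|}{(2\beta+1)^{N}}\geq\left(\frac{4(2\beta+1)q^{4\epsilon}}{\epsilon}\right)^{-N}|\C|\geq q^{-5\epsilon N}|\C|,
\end{align*}
where the last inequality uses $q\geq q_1(\epsilon)$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

\begin{IEEEproof}
We may assume that $n\geq1$ and $\C\neq\emptyset$.

\emph{Step 1: A rigid subcode.} First keep a fraction of at least $2^{-|K|n}\geq Q^{-\delta n}$ of the words, so that the letter in position $i$ has the same pattern $K_i\in\mathcal{D}$ in all of them. Then apply Theorem~\ref{thm:rigid} with $u=\pi_s$ and $v=\pi_1$, successively for each $s\in\Lambda^\pm$. The alphabet has size $q=Q^{|B_{r-1}|}$, which lies between $q_0(\ell)$ and $Q^b$. These applications retain a fraction of at least $Q^{-6|\Lambda|bn/\ell}\geq Q^{-\delta n}$. We obtain $\C'\subseteq\C$ with
\begin{align}\label{eq:subcode}
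|\C'|\geq Q^{-2\delta n}|\C|
\end{align}
on which every non-constant column of each $\pi_s$ is a column of $\pi_1$. Here we used that this last property passes to subsets.

For $i\in[n]$ and $g\in B_r$, let $\psi_i(g)$ denote the function $c\mapsto c_i(g)$ on $\C'$. Equalities between these objects are equalities of functions. Call a tuple of such functions \emph{active} if at least one of them is non-constant. For $s\in\Lambda^\pm$ and $0\leq j<r$, we have shown:
\begin{itemize}
\item[($*$)] If $(\psi_i(sg))_{g\in B_j}$ is active, it equals $\psi_{i'}|_{B_j}$ for some $i'\in[n]$.
\end{itemize}

For $0\leq j\leq r$, let $\Phi_j$ be the set of distinct active tuples among $\psi_1|_{B_j},\dots,\psi_n|_{B_j}$, and put $N_j:=|\Phi_j|$. For $j<r$, each member of $\Phi_j$ extends to a member of $\Phi_{j+1}$. Therefore,
\begin{align*}
N_0\leq N_1\leq\dots\leq N_r\leq n.
\end{align*}
By ($*$) and induction on the length of $g$, every non-constant function $\psi_i(g)$ equals $\psi_{i'}(1)$ for some $i'$. A word of $\C'$ is thus determined by the values of $N_0$ functions, and
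\begin{align}\label{eq:roots}
|\C'|\leq Q^{N_0}.
\end{align}

It remains to show that $N_0\leq\delta n$. Suppose that $N_0>\delta n$. Since $r=\nu(L+1)$ and $(1+\zeta)^\nu\geq1/\delta$, there is $j$ with $L\leq j<r$ and
\begin{align}\label{eq:plateau}
N_{j+1}\leq(1+\zeta)N_{j-L}.
\end{align}
We use this slow growth to construct an action on the non-empty set $\Phi_j$. The idea is related to the derivation of periodicity from a plateau in subword complexity~\cite{morse}.

\emph{Step 2: An action.} Call $\phi\in\Phi_j$ \emph{regular} if
\begin{itemize}
\item[(i)] it has exactly one extension $\hat\phi\in\Phi_{j+1}$; and
\item[(ii)] its restriction to $B_{j-L}$ is active and has no other extension in $\Phi_j$.
\end{itemize}
At most $N_{j+1}-N_j$ elements violate (i). At most $N_j-N_{j-L}$ members of $\Phi_{j-L}$ have several extensions in $\Phi_j$, so at most $2(N_j-N_{j-L})$ elements violate (ii). By~\eqref{eq:plateau}, at most $2\zeta N_j$ elements are not regular.

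For regular $\phi$ and $s\in\Lambda$, define $\phi^s(g):=\hat\phi(sg)$ for $g\in B_j$. Then, for $g\in B_{j-1}$,
\begin{align}\label{eq:shift}
\phi^s(g)=\phi(sg),\qquad \phi^s(s^{-1}g)=\phi(g).
\end{align}
The second identity and (ii) show that $\phi^s$ is active, so $\phi^s\in\Phi_j$ by ($*$). They also show that $\phi\mapsto\phi^s$ is injective on the regular elements. Extend it arbitrarily to a permutation of $\Phi_j$. These permutations define a finite action, written $\phi\cdot g$.

If $s\in\Lambda^\pm$ and both $\phi$ and $\phi\cdot s$ are regular, then
\begin{align}\label{eq:step}
(\phi\cdot s)(g)=\phi(sg),\qquad g\in B_{j-1}.
\end{align}
For a generator, this is the first identity in~\eqref{eq:shift}. For the inverse of a generator, it is the second identity, applied to $\phi\cdot s$ and the generator $s^{-1}$.

\emph{Step 3: Most points pass.} Call $\phi$ \emph{good} if $\phi\cdot g$ is regular for all $g\in B_L$. Each $g$ acts as a permutation, so the fraction of elements that are not good is at most $2\zeta|B_L|<\lambda$. For good $\phi$, applying~\eqref{eq:step} along a reduced word gives
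\begin{align}\label{eq:word}
(\phi\cdot w)(g)=\phi(wg),\qquad w\in B_L,\ g\in B_{j-L}.
\end{align}

Write $\phi=\psi_i|_{B_j}$ and let $w\in K$. If $w\in K_i$, then~\eqref{eq:congruence} and~\eqref{eq:word} show that $\phi\cdot w$ and $\phi$ agree on $B_{j-L}$. By (ii), $\phi\cdot w=\phi$. If $w\notin K_i$, then $(\phi\cdot w)(1)=\phi(w)\neq\phi(1)$, so $\phi\cdot w\neq\phi$. Hence
\begin{align*}
\{w\in K:\phi\cdot w=\phi\}=K_i\in\mathcal{D},
\end{align*}
and every good element passes.

The fraction of failing points is therefore less than $\lambda$. Since $\mathsf{M}$ does not halt, this contradicts Theorem~\ref{thm:al}. Thus $N_0\leq\delta n$, and~\eqref{eq:subcode} and~\eqref{eq:roots} give $|\C|\leq Q^{3\delta n}$.
\end{IEEEproof}

\end{document}
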